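# INITIALIZATION SELECTS THE RATE OF NONSMOOTH BFGS ON SETS OF POSITIVE VOLUME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convergence rate is observable in training only if a random initialization can produce it. On the regularized pinball loss, BFGS is known to have infinitely many initialization-selected rates, but they come from unstable cycles on a single line. We ask what BFGS remembers about an initialization off that line. On a set of positive volume, the run locks onto the chaotic line-search dynamics of the line, and its estimate of the smooth curvature freezes at a value that depends on the start. This value determines the linear rate of the parameters. For $|x|+\frac\mu2\|w\|^2$, in every dimension at least two and for every $\mu>0$, each rate between the loss rate $r$ and $\sqrt r$ is attained to any accuracy on a set of positive volume. No wider range is compatible with loss rate $r$. For a maximum of pinball losses, the loss rate itself differs between sets of positive volume, and the asymptotic costs can differ by any prescribed factor.

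## 1 INTRODUCTION

BFGS is widely used on nonsmooth losses, where experiments show linear convergence at remarkably reproducible rates (Lewis & Overton, 2008; 2013). Anonymous (2027) proved that the rate can nevertheless depend on the initialization. For

$$\mathcal F_{u,\mu}(x,w)=f_u(x)+\tfrac\mu2\|w\|^2,\qquad f_u(x)=\max\{x,-ux\},\tag{1}$$

they constructed infinitely many periodic line-search traces with distinct rates on the *active line* $w=0$.

However, each of these cycles is repelling, and its persistence in full dimension was established only for finite horizons. This leaves open whether a random initialization has any effect on the asymptotic rate. It also leaves one part of the optimizer state unexamined. On the active line, the block of the inverse-Hessian estimate acting on $w$ is never used or updated. We ask whether this block learns the true curvature off the line, and what it costs if it does not.

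We show that the block can stop learning. The kink takes control of the line search, the block converges to a wrong value, and $w$ is then contracted by a product of matrices that depend on this value. The optimizer thus stores a real number chosen by the initialization and uses it forever.

We make three contributions.

- **Infinite-horizon persistence.** For every $\mu>0$, a positive-volume set of starts eventually follows active-line traces forever and has an exactly identified loss rate $r$.
- **A sharp continuum of rates.** The parameter rates of such runs, counting only values seen with positive volume, fill $[r,\sqrt r]$. This covers the benchmark $|x|+w^2$ with standard line-search constants.
- **Unbounded differences in cost.** On a convex function with a unique sharp minimizer, the loss rate takes different values on sets of positive volume. The ratio of asymptotic costs can be arbitrarily large, already in the plane.

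## 2 RELATED WORK

**Nonsmooth quasi-Newton convergence.** Lewis & Overton (2013) analyzed the inexact search on $|x|$. Lewis & Zhang (2015) treated $|x|+w^2$ with exact searches, and Guo & Lewis (2018) posed its convergence under inexact searches as an open problem. Xie (2026) proved that convergence and also built convex examples on which BFGS fails. Gebken (2026) derived criticality from assumptions on the spectrum of the quasi-Newton matrices. We determine exact rates and their dependence on the start.

**Rates and limiting matrices.** The phase map and the reciprocity between contraction and sensitivity that we use come from Anonymous (2027). The closest mechanism is in Chen (2026, Section 5.1). There, a specially constructed function with an attracting six-step cycle is extended by a quadratic variable, whose inverse curvature has summable drift. This yields one loss rate on an open set. Our base dynamics are expanding, our objectives are standard convex losses, and we determine which rates the frozen curvature can produce from $H_0=I$. In smooth problems, BFGS matrices can converge to a wrong limit without spoiling superlinear convergence (Ge & Powell, 1983). Start-dependent rates are classical for steepest descent (Akaike, 1959).

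**Dynamical methods.** Pronzato et al. (2000) applied ergodic theory to search algorithms. The principle that a transversally stable chaotic set attracts positive volume is due to work on riddled basins (Alexander et al., 1992; Ashwin et al., 1996). Our continuity argument for Lyapunov exponents follows the idea of Furstenberg & Kifer (1983). We prove the versions needed here, since the map is discontinuous and the frozen parameter depends on the whole future of the run.

## 3 THEORY: RATE SELECTION IN FULL DIMENSION

Section 3.1 fixes notation, Section 3.2 separates active from transverse dynamics, and Sections 3.3 and 3.4 state the main results. Proofs are in Appendices A–F.

### 3.1 Preliminaries and notation

Let $\theta=(x,w)\in\mathbb R^d$ with $d\ge2$. BFGS starts from $H_0=I$ and searches along $-H\nabla\mathcal F$. For a step $\mathbf s$ and gradient change $\mathbf z$, it sets

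$$H'=V^\top HV+\frac{\mathbf s\mathbf s^\top}{\mathbf s^\top\mathbf z},\qquad V=I-\frac{\mathbf z\mathbf s^\top}{\mathbf s^\top\mathbf z}.$$

We use the Lewis–Overton search with $0\le c_1<c_2<1$, first trial $t=1$, and initial lower bracket $0$. A trial that fails the strict Armijo test becomes the upper bracket. Otherwise, a trial that is nondifferentiable or fails the strict weak-Wolfe test becomes the lower bracket. Any other trial is accepted. The search doubles $t$ until it has an upper bracket, and then bisects. The *trace* records all trials and decisions.

Let $N_k$ count the trials in the first $k$ searches. The *loss rate* and the *parameter rate* are

$$\lim_k\mathcal F(\theta_k)^{1/N_k}\qquad\text{and}\qquad\limsup_k\|\theta_k\|^{1/N_k}.$$

Throughout, $c_2$ is arbitrary and $(u,c_1)$ is *regular*, meaning one of the following:

- **(P1)** $u=1$ and $0\le c_1<1/3$.
- **(P2)** $2\le u\le13/6$ and $0\le c_1\le1/13$.
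- **(P3)** $u=n/(1-c_1)$ for an integer $n\ge3$, and $0\le c_1\le\bar c_n$, where $\bar c_n>0$ is sufficiently small.

The box (P2) contains the experimental value $u=2$ and the entire positive-Armijo region of Anonymous (2027).

A run stays in the plane spanned by the active line and $w_0$. We multiply $x$ by $1+u$, let $y$ be $\sqrt\mu$ times the coordinate along $w_0$, and reflect at each iterate so that $x>0$. BFGS is invariant under these changes, which give

$$\mathcal F=\max\{ax,-(1-a)x\}+\tfrac12y^2,\qquad H=\begin{pmatrix}h&b\\b&\eta\end{pmatrix},\qquad H_0=\operatorname{diag}\big((1+u)^2,\mu\big).$$

The slope $a$ equals $\alpha=1/(1+u)$ on the positive sheet and $\beta=1-\alpha$ on the negative sheet. The correct transverse inverse curvature is $\eta=1$. Put $v=(y,b)$, and call $\epsilon=|v|^2/h$ the *amplitude*.

### 3.2 Active and transverse dynamics

When $v=0$, the search depends only on the sheet and the phase $\sigma=x/(ah)$. It accepts its first trial in $(\sigma,\Theta\sigma)$, where $\Theta=1/(1-(1-c_1)a)$. We write $\Theta_\pm$ for the values on the two sheets. The step changes the sheet and gives

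$$h'=qh,\qquad q=at,\qquad\sigma'=T\sigma=\frac{1-\sigma/t}{1-a}.\tag{2}$$

The *margin* $\Delta(\sigma)$ is the minimum of $1$, $|\log(t/\sigma)|$ and $|\log(t/(\Theta\sigma))|$ over all tested $t$.

**Proposition 3.1 (Typical active dynamics).** *The map $T$ has a unique absolutely continuous invariant probability $\nu$. It is ergodic and gives positive mass to the unit step. There are constants $\chi,\bar N\in(0,\infty)$ such that, for almost every phase,*

$$\frac1k\sum_{j<k}\log q_j\to-\chi,\qquad\frac{N_k}k\to\bar N.$$

Set $r=r(u,c_1)=e^{-\chi/\bar N}$. For $(u,c_1)=(1,0)$ we have $\chi=\log4$, $\bar N=2$ and $r=1/2$.

**Proposition 3.2 (Transverse update).** *Let $P=ah+by$ and $W=ab+\eta y$. A step of length $t$ across the kink gives $x'=tP-x$ and*

$$v'=A(t,a;\eta,\eta')v:=(y,0)-tW\,(1,\,1-\eta').\tag{3}$$

*If $t$ and $\eta$ are bounded above and $\epsilon$ is small, then, uniformly as $t\downarrow0$,*

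$$P=ah(1+O(\epsilon)),\qquad h'=qh(1+O(\epsilon)),\qquad\eta'=\eta+O(\epsilon).\tag{4}$$

*For bounded $\sigma$ and $\eta$ there is a constant $C$ such that the search makes the same decisions as the active search at $\sigma$ whenever*

$$|\log(x/(P\sigma))|+C\epsilon<\Delta(\sigma).\tag{5}$$

Let $A_\eta^{(k)}(\sigma)$ be the product of the matrices $A(t_j,a_j;\eta,\eta)$ along the first $k$ active steps. The *transverse exponent* is

$$\Lambda(\eta)=\inf_k\frac1k\int\log\|A^{(k)}_\eta\|\,d\nu .$$

We call a run *locked* if $\sum_k\epsilon_k<\infty$ and, from some iteration on, it executes the infinite trace of an active run. By (4), its inverse curvature then has a limit $\eta_\infty$.

### 3.3 A continuum of rates

**Theorem 3.3 (Infinite-horizon persistence).** *For every $\mu>0$, the starts whose runs are locked with loss rate $r$ have positive volume. Suppose also that $\Lambda(\mu)<-\chi/2$, which holds for all $\mu$ near $1$. Then, in each bounded interval, the fraction of $x_0$ for which $(x_0,w_0)$ is such a start tends to one as $w_0\to0$.*

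**Theorem 3.4 (Positive-volume continuum of rates).** *Suppose that $u=1$ and $\mu>0$ is arbitrary, or that $(u,c_1)$ is any regular pair and $\mu\in\{2,4,8,\dots\}$. For every $\rho\in[r,\sqrt r]$ and $\zeta>0$, the set*

$$\{\theta_0\in\mathbb R^d:\ \text{the loss rate is }r\text{ and the parameter rate is within }\zeta\text{ of }\rho\}$$

*has positive volume. For fixed $\rho$ and $\zeta$, this persists under small changes of $\mu$.*

*If $u=1$, there is also a $\mu_1>1$ such that, for $1<\mu<\mu_1$, each of these sets has positive volume in every ball centered on the active line.*

**Remark 3.5 (Sharpness and cost).** Near the minimizer, $c\|\theta\|^2\le\mathcal F\le C\|\theta\|$. Loss rate $r$ therefore confines the parameter rate to $[r,\sqrt r]$. For $|x|+w^2$ with $c_1=0$, this interval is $[1/2,1/\sqrt2]$. Under a Gaussian initialization, two events of positive probability have the same loss rate, while their asymptotic costs per digit of $\theta$ differ by a factor as close to two as desired.

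### 3.4 Selection of the loss rate

Consider the worst case over $d$ losses of the form (1):

$$\mathcal G(\theta)=\max_{i\le d}\mathcal F^{(i)}(\theta),\qquad\mathcal F^{(i)}(\theta)=f_{u_i}(\theta_i)+\tfrac12\sum_{j\ne i}\theta_j^2 .$$

This function is convex and semialgebraic, and $\mathcal G(\theta)\ge\|\theta\|_\infty$.

**Theorem 3.6 (Positive-volume loss regimes).** *Let every $(u_i,c_1)$ be regular. For each $i$, there is a positive-volume set of starts from which BFGS minimizes $\mathcal G$ with loss rate $r_i=r(u_i,c_1)$, and $H_k$ converges to a matrix of rank $d-1$. For every $M>1$ and all sufficiently small $c_1\ge0$, the $u_i$ can be chosen so that*

$$\log(1/r_i)>M\log(1/r_{i+1})\qquad(1\le i<d).$$

**Remark 3.7 (Identification can fail).** Here $0\in\operatorname{int}\partial\mathcal G(0)$, so the nonsmooth subspace, or $\mathcal V$-space, is all of $\mathbb R^d$. Yet only one eigenvalue of $H_k$ vanishes. For $d=2$, the proof applies to all $H_0$ near $I$. The identification of the $\mathcal V$-space by vanishing eigenvalues, proposed in item 4 of Challenge 7.1 of Lewis & Overton (2013), thus fails with positive probability on runs that do reach the minimizer.

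## 4 CURVATURE-TO-RATE CALCULUS

The main theorems follow once we know which rate each frozen curvature produces and which curvatures an initialization can reach.

### 4.1 The frozen curvature determines the rate

**Proposition 4.1 (Transverse exponent).** *The function $\Lambda$ is upper semicontinuous on $(0,\infty)$, and finite and continuous on $(1,\infty)$. Moreover, $\Lambda(1)=-\infty$ and $\Lambda(2)\ge-\chi/2$.*

**Proposition 4.2 (Capture).** *Let $\Lambda(\eta_*)<-\chi/2$, let $K$ be a bounded interval of phases, and let $\zeta>0$. Fix any $(y_0,H_0)$ with $|\eta_0-\eta_*|+\epsilon_0$ sufficiently small. For all $x_0\in a_0h_0K$ outside a fraction $\zeta$, the run is locked, has loss rate $r$, and satisfies $|\eta_\infty-\eta_*|\le\zeta$. If $\eta_*>1$ and $\epsilon_0>0$, these runs also satisfy*

$$\lim_k\max\{\|\theta_k\|,\|\theta_{k+1}\|\}^{1/N_k}=\max\{r,\ e^{\Lambda(\eta_\infty)/\bar N}\}.\tag{6}$$

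**Remark 4.3 (Two thresholds).** Locking requires $y^2\ll x$, whereas $y$ dominates the parameter error as soon as $|y|\gg x$. Both hold when $-\chi<\Lambda(\eta_\infty)<-\chi/2$. In that window, the largest part of the error has no influence on the line search.

### 4.2 Reachable curvatures

Call $\eta_*$ *reachable* if there is a nondegenerate compact interval $K$ of phases with the following property. For every $\zeta>0$, some $y_0>0$ and some compact interval of values $x_0$ execute a common finite trace from the standard $H_0$, with every test strict, such that

- the final state has $|\eta-\eta_*|<\zeta$ and $0<\epsilon<\zeta$;
- the final values of $x/(ah)$ cover a neighborhood of $K$.

Here the trace includes the sheets visited, so the final $(y,H)$ does not depend on $x_0$.

**Proposition 4.4 (Steering by initialization).**

1. *For every $\mu>0$, the value $1$ is reachable.*
2. *For $\mu\in\{2,4,\dots\}$, every $\eta_*\in(1,2)$ is reachable.*
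3. *Let $u=1$, $\eta_*\in(1,2)$, and $\Lambda<-\chi/2$ on $[1,\eta_*]$. Then $\eta_*$ is reachable for every $\mu>0$. If $1<\mu<\eta_*$, it is reachable from every ball centered on the active line.*

## 5 DISCUSSION AND LIMITATIONS

Loss curves can conceal dependence on initialization: the runs in Theorem 3.4 share a loss rate but recover the parameters at different speeds.

We do not prove that almost every start locks, and the volumes in Theorems 3.4 and 3.6 may be small. For asymmetric losses, the full interval is established only for the stated values of $\mu$. The results concern full BFGS in exact arithmetic, and we report no experiments.

## 6 CONCLUSION

A random initialization can change the asymptotic rate of BFGS on a convex loss with a unique minimizer. On the regularized pinball loss it does so through a frozen curvature estimate, which produces every parameter rate that the loss rate allows. On a maximum of such losses it also selects the loss rate.

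# APPENDIX

## A ACTIVE DYNAMICS

**Cells.** A *cell* is an interval of phases on one sheet that share the same search. We ignore endpoints and measure length by $a\,d\sigma$, so that $T$ has slope $-1/q$ on each cell. After one step, the phase lies in

$$\Omega=\{0<a\sigma<(1-c_1)(1-a)\},$$

which consists of one interval on each sheet. On $\Omega$ we have $q<a\Theta\sigma<1$.

A compact set of positive phases meets finitely many cells. If $\Theta\sigma\le1$, the search at $\sigma/2$ is one rejection followed by the halved search at $\sigma$. Three facts follow on $\Omega$:

- $q\le\bar q$ for some $\bar q<1$;
- the sum of $q$ over all cells is finite;
- the trial count, $\log t$, $\log\Delta$ and $\log\operatorname{dist}$ are Lebesgue integrable, where $\operatorname{dist}$ is the distance to the boundary of the cell.

Let $C_m$ be the negative cell that accepts $2^{-m}$. The cells with $m\ge1$ have a common image $J$. In (P1), $C_m=(2^{-m}/\Theta,2^{-m})$ and $J=(0,1-c_1)$. In (P2) and (P3) we have $\Theta_->2$, so the $C_m$ cover the negative part of $\Omega$, and

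$$C_m=(2^{-m}/\Theta_-,\,2^{1-m}/\Theta_-)\quad(m\ge1),\qquad J=(u-1-2c_1u,\ u(1-c_1)).$$

The image of $C_0\cap\Omega$ also lies in $J$.

A *descendant* of an interval is a nondegenerate interval obtained by repeatedly intersecting with a cell and applying $T$.

**Lemma A.1.** *Every interval has a descendant $(0,\delta)$ on the negative sheet, and hence has the descendant $J$.*

*Proof.* Suppose not. We show that each descendant $K\subset J$ splits into pieces that map affinely onto descendants in $J$, with inverse slopes summing to at most a fixed $\kappa<1$. The supremum $L$ of the lengths of these descendants then satisfies $L\le\kappa L$, a contradiction. Note that phases just below their own accepted step map onto an interval $(0,\delta)$.

*(P1).* The sheets are symmetric, and we identify them. By the last observation, $K$ lies in some $(2^{-m-1},2^{-m})$. There the accepted step is $2^{-m}$ or $\frac342^{-m}$. The inverse slopes sum to at most $7/8$.

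*(P2).* Here $7/5<\Theta_+\le3/2$ and $6/19\le1/\Theta_-\le5/13<(1-c_1)/u$. Also $\Theta_+\inf J\ge1$, which in the worst case $c_1=1/13$ reads $(u-2)(11u+7)\ge0$. On $J$, the possible accepted steps are therefore $1,\frac54,\frac32,2,\frac52,3$, in this order, with cell boundaries

$$1,\qquad\frac3{2\Theta_+},\qquad\frac2{\Theta_+},\qquad2,\qquad\frac3{\Theta_+}.$$

No positive descendant contains a left neighborhood of $1$ or $2$. Since $\sup J-\inf J\ge1$, the interval $J$ does contain one. So no negative descendant contains a whole $C_m$ with $m\ge1$. Each therefore meets at most two cells, whose steps sum to at most $3/2$.

A two-step piece has inverse slope $\alpha\beta t_+t_-\le\frac29t_+t_-$. We bound $\Sigma=\sum t_+t_-$ over the pieces of $K$.

- If $K\subset(0,1)$, or $K\subset(1,2)$ avoids $2/\Theta_+$, then $\Sigma\le\frac{11}4\cdot\frac32=\frac{33}8$.
- Suppose $K\subset(1,2)$ contains $2/\Theta_+$. The image of its $\frac32$-piece begins at $(3-u-4c_1)/(3u)\le1/(2\Theta_-)$, so it must end before $1/\Theta_-$. The image of the whole $\frac32$-cell reaches $(1-c_1)/u$, so $K$ has no $\frac54$-piece. Hence $\Sigma\le2\cdot\frac32+\frac32\cdot\frac34=\frac{33}8$.
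- If $K\subset(2,13/6)$, its $\frac52$-piece maps into $[\frac{38}{195},\frac3{10}]\subset C_1$. Its $3$-piece maps above $\frac{95}{234}$, into $C_0$. Hence $\Sigma\le\frac{17}4$.

Thus $\kappa=17/18$ works.

*(P3).* We compute at $c_1=0$. The finitely many strict inequalities persist for $c_1\le\bar c_n$. We have $\sup J=n$, and the possible steps on $J$ are $n-1$, $n-\frac12$ and $n$, with boundaries $n-1$ and $n/\Theta_+$.

No positive descendant contains a left neighborhood of $n-1$ or $n$. No negative descendant straddles a cell boundary, because its right part would map onto an interval ending at $n$. The only possible split is therefore at $n/\Theta_+=n^2/(n+1)$.

The image of the left piece begins at $(n-1)/(n(2n-1))<1/(n+1)$, so its next step is at most $1/2$. The right piece maps into $C_0$. Now $C_0\cap\Omega$ maps to $(n-1/n,n)$, which lies in the cell of step $n$ and then maps below $(n+1)/n^3<1/(n+1)$. This piece therefore also takes a negative step of at most $1/2$ before any further split. Each piece has inverse slope at most $\beta/2$, so $\kappa=\max\{\beta,\bar q\}$ works. ∎

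**Proof of Proposition 3.1.** We use the following theorem of Rychlik (1983). Suppose an interval map has countably many monotone branches, and $1/|T'|$, set to zero at branch endpoints, has bounded variation and supremum below one. Then there are finitely many ergodic absolutely continuous invariant probabilities, and their densities have bounded variation. Moreover, the Cesàro averages of the images of any density converge in $L^1$ to a combination of these densities.

The hypotheses hold on $\Omega$ by the facts above. Each density is positive on an interval, and hence on $J$ by Lemma A.1. Distinct ergodic measures are mutually singular, so there is only one, $\nu$.

If $E\subset T^{-1}E$ and $\nu(E)=0$, Cesàro convergence shows that $E$ is Lebesgue null. The conclusions of the Birkhoff, Kingman and Oseledets theorems therefore hold for Lebesgue-almost every phase. Since $\nu$ has bounded density, the two limits follow.

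In (P1), $J$ contains phases that accept $t=1$, because $(1+c_1)/2<1-c_1$. Otherwise $J$ contains $n/\Theta_+$, with $n=2$ in (P2), and the phases just to its right map into $C_0$. So unit steps have positive mass.

For $(u,c_1)=(1,0)$, Lebesgue measure is invariant. The step $2^{-m}$ has probability $q=2^{-m-1}$ and costs $m+1$ trials, which gives the stated constants. ∎

Fix a bounded interval $K$ of initial phases. Let $I_k$ be the range of $\sigma_k$ over the initial phases in $K$ that share the first $k$ searches. For a uniform initial phase, $\sigma_k$ is conditionally uniform on $I_k$.

**Lemma A.2.** *Almost surely, $\{k:|I_k|<\delta\}$ has upper density at most $\phi(\delta)$, where $\phi(\delta)\to0$ as $\delta\to0$.*

*Proof.* Each endpoint of $I_k$ is the image of an endpoint of $K$ or of the cell of some $\sigma_j$ with $j<k$. For large $k$, the inequality $|I_k|<\delta$ therefore forces $\operatorname{dist}(\sigma_j)<\delta\bar q^{\,k-j}$ for some $1\le j<k$. Each $j$ accounts for at most $\log^+(\delta/\operatorname{dist}(\sigma_j))/\log(1/\bar q)$ indices $k$. Let $\phi(\delta)$ be the $\nu$-mean of this quantity, and apply Birkhoff's theorem and dominated convergence. ∎

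## B THE TRANSVERSE UPDATE

We prove Proposition 3.2. Put $\ell=tP$, $s=-tW$ and $D=\ell+s^2$. A crossing step has $\mathbf s=(-\ell,s)$ and $\mathbf z=(-1,s)$. The columns of $V$ are $(s/D)(s,\ell)$ and $(s,\ell)/D$. After reflection,

$$h'=\frac{\ell^2}D+s^2Z,\qquad\eta'=Z+\frac{s^2}D,\qquad b'=(1-\eta')s,\qquad Z=\frac{hs^2+2bs\ell+\eta\ell^2}{D^2}.\tag{7}$$

This gives (3), and $\det A=(\eta'-1)q$. The quantities $by/h$, $s^2/\ell$, $hs^2/\ell^2$ and $bs/\ell$ are all $O(\epsilon)$, uniformly as $t\downarrow0$. This gives (4).

Put $\tilde\sigma=x/P$ and $\Gamma=aP+yW$. The Armijo and Wolfe tests are exactly

$$\Big(1-\frac{\tilde\sigma}t\Big)^++\frac{tW^2}{2P}<(1-c_1)\frac\Gamma P,\qquad\mathbf 1_{t>\tilde\sigma}+\frac{tW^2}P>(1-c_2)\frac\Gamma P.\tag{8}$$

Since $\Gamma/P=a+O(\epsilon)$ and $W^2/P=O(\epsilon)$, condition (5) preserves every decision. ∎

## C THE TRANSVERSE EXPONENT

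Fix $\eta_*>0$. Let $M_k^\zeta(\sigma)$ be the largest norm of a product of the matrices $A(t_j,a_j;\eta_j,\eta_{j+1})$, $j<k$, with all $|\eta_j-\eta_*|\le\zeta$.

**Lemma C.1.** *If $\lambda>\Lambda(\eta_*)$ and $\zeta$ is small, then $\limsup\frac1k\log M_k^\zeta<\lambda$ almost everywhere.*

*Proof.* The sequence is submultiplicative. By Kingman's theorem, its exponent is $\inf_k\frac1k\int\log M_k^\zeta\,d\nu$. By monotone convergence, this decreases to $\Lambda(\eta_*)$ as $\zeta\downarrow0$. ∎

For $\eta>1$, the matrices are invertible and $\log\|A^{-1}\|\le C+\log^+(1/t)$, so $\Lambda(\eta)$ is finite. By Oseledets' theorem, the vectors whose exponent is below $\Lambda(\eta)$ form an equivariant subspace $E(\sigma)$ of dimension at most one.

**Lemma C.2.** *For $\eta>1$ and $\gamma>0$, as $L\to\infty$,*

$$\sup_{|v|=1}\big|\{\sigma\in\Omega:\ |A_\eta^{(L)}(\sigma)v|<2e^{L(\Lambda(\eta)-\gamma)}\}\big|\to0 .$$

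*Proof.* It suffices to show that each fixed $v\ne0$ lies outside $E(\sigma)$ almost everywhere. Indeed, for $v_n\to v$ and $L_n\to\infty$ we then have $L_n^{-1}\log|A_\eta^{(L_n)}v_n|\to\Lambda(\eta)$ almost everywhere, and compactness of the circle finishes the proof.

Suppose instead that $E$ is one fixed line on a set of positive measure. Take a typical density point of this set. By equivariance, $E$ is constant on a fraction of $I_k$ that tends to one. By Lemma A.2, infinitely many $I_k$ contain a common interval. So $E$ is almost everywhere constant on that interval, and hence on each of its descendants.

By Lemma A.1, $E=\mathbb R(y,b)$ on some negative interval $(0,\delta)$. For all large $m$, the vector $(y,0)-2^{-m}W(1,1-\eta)$ spans $E$ on $J$. These vectors are parallel only if $y=0$ or $W=0$.

The interval $J$ contains phases just below their accepted step $t_*$, and these return to $(0,\delta)$. There are two cases.

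- If $y=0$, then $E=\mathbb R(1,1-\eta)$ on $J$, and the return requires $t_*(\eta+\alpha(1-\eta))=1$.
- If $W=0$, then $E=\mathbb R(1,0)$ on $J$, and the return requires $t_*(\eta+\beta(1-\eta))=1$.

Either equation has a single solution, which is below $1$. But $t_*\ge1$ is available in (P2) and (P3), and both $1/2$ and $1/4$ are available in (P1). This is a contradiction. ∎

**Lemma C.3.** *Let $\eta_*>1$ and $\gamma>0$. There is a $\zeta>0$ with the following property. Let each $\eta_k$ be any function of the first $k$ searches, fix $v_0$, and define $v_k$ by (3). For almost every phase such that $v_k$ never vanishes and eventually $|\eta_k-\eta_*|\le\zeta$,*

$$\liminf\tfrac1k\log|v_k|\ge\Lambda(\eta_*)-3\gamma.$$

*Proof.* Write $\Lambda=\Lambda(\eta_*)$, and let $\psi=C+\log^+(1/t)$ bound $\log\|A^{-1}\|$ near $\eta_*$. Choose, in order:

1. $M$ with $\int\psi\mathbf 1_{\psi>M}\,d\nu<\gamma$;
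2. $\delta$ with $(\delta+\phi(\delta))(M+|\Lambda|+\gamma)<\gamma$;
3. $L$ for which the measure in Lemma C.2 is below $\delta^2$;
4. $\zeta$ so small that perturbed products of length $L$ are within $e^{L(\Lambda-\gamma)}$ of $A^{(L)}_{\eta_*}$.

Call $k$ *bad* if $|A_{\eta_*}^{(L)}(\sigma_k)v_k|<2e^{L(\Lambda-\gamma)}|v_k|$. This event is determined by the first $k+L$ searches. Given the first $k$, its probability is at most $\delta$ whenever $|I_k|\ge\delta$. Apply the strong law for bounded martingale differences in each residue class modulo $L$. With Lemma A.2, it shows that bad indices have upper density at most $\delta+\phi(\delta)$.

For large $k$, the increment $\log|v_{k+L}|-\log|v_k|$ is at least $L(\Lambda-\gamma)$ if $k$ is not bad. It is always at least $-LM-\sum_{k\le j<k+L}\psi_j\mathbf 1_{\psi_j>M}$. Since the matrices are bounded, the sum of these increments over $k<n$ is at most $L\log|v_n|+O(1)$. Dividing by $nL$ proves the claim. ∎

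**Proof of Proposition 4.1.** Applied to constant sequences $\eta_k$, Lemma C.1 gives upper semicontinuity, and Lemma C.3 gives lower semicontinuity on $(1,\infty)$.

At $\eta=1$, every step maps into $\{b=0\}$, and a unit step annihilates that line. Unit steps have positive mass, so $\Lambda(1)=-\infty$. At $\eta=2$ we have $\det A=q$, so $2\Lambda(2)\ge-\chi$. ∎

## D CAPTURE OF POSITIVE VOLUME

We prove Proposition 4.2. The plan is to prescribe an active trace, solve for the $x_0$ that realizes it, and show that this assignment almost preserves length.

**The driven run.** Choose $\lambda\in(\Lambda(\eta_*),-\chi/2)$ and $0<\gamma\le-\lambda-\chi/2$. Shrink $\zeta$ so that Lemma C.1 applies and $\eta_*-\zeta>0$, with $\eta_*-\zeta>1$ if $\eta_*>1$.

Integrability of $\log\Delta$ gives $k^{-1}\log\Delta(\sigma_k)\to0$ almost everywhere. Hence there are $R$ and a compact set $G\subset K$ of typical phases, with $|G|>(1-\zeta/2)|K|$, on which

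$$M_k^\zeta\le Re^{\lambda k},\qquad\prod_{j<k}q_j\ge R^{-1}e^{-(\chi+\gamma)k},\qquad\Delta(\sigma_k)\ge R^{-1}e^{-\gamma k}\qquad(k\ge0).\tag{9}$$

For $\sigma_0\in G$, generate $(y_k,H_k)$ from (3) and (7), using the active steps $t_k$. These formulas do not involve $x$. As long as $|\eta_j-\eta_*|\le\zeta$ and $h_j\ge\frac12h_0\prod_{i<j}q_i$ for all $j\le k$, (9) gives

$$\epsilon_k\le2R^3\epsilon_0e^{-\gamma k}.\tag{10}$$

These bounds sum to $O(\epsilon_0)$. If $|\eta_0-\eta_*|+\epsilon_0$ is small, (4) preserves both conditions at $k+1$. So (10) holds for all $k$, the sequence $\eta_k$ converges, and

$$h_k=(1+O(\epsilon_0))\,h_0\prod_{j<k}q_j.\tag{11}$$

**Realization.** Put $\ell_k=t_kP_k$ and define

$$x_k=\ell_k-\ell_{k+1}+\ell_{k+2}-\cdots,$$

so that $x_{k+1}=\ell_k-x_k$. Iterating (2) gives the corresponding active identity

$$\sigma_k/t_k=1-q_{k+1}+q_{k+1}q_{k+2}-\cdots.$$

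By (4), $\ell_{j+1}/\ell_j=q_{j+1}(1+O(\epsilon_j+\epsilon_{j+1}))$. Also $q_{j+1}\le\bar q<1$ and $\sigma_k/t_k>1/\Theta$. Comparing the two series and using (9) and (10), we obtain

$$\tilde\sigma_k:=x_k/P_k=\sigma_k\big(1+O(\epsilon_0)\Delta(\sigma_k)\big),\qquad\epsilon_k=O(\epsilon_0)\Delta(\sigma_k).\tag{12}$$

Thus (5) holds at every step. The driven run is the actual BFGS run from $X(\sigma_0):=x_0$, and it is locked.

**Measure.** Take distinct $\sigma_0,\sigma_0'\in G$. Since $T$ expands, their searches first differ at some index $k$. A threshold of a common trial separates $\sigma_k$ from $\sigma'_k$, so

$$|\sigma_k-\sigma_k'|\ge\tfrac12\max\{\sigma_k,\sigma'_k\}\max\{\Delta(\sigma_k),\Delta(\sigma'_k)\}.$$

By (12), $|\tilde\sigma_k-\tilde\sigma_k'|=(1+O(\epsilon_0))|\sigma_k-\sigma_k'|$. The two runs share $P_k$ and all earlier displacements. Using (11) and the slope $-1/q$ of $T$, we get

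$$|x_0-x_0'|=P_k|\tilde\sigma_k-\tilde\sigma'_k|=(1+O(\epsilon_0))\,a_0h_0\,|\sigma_0-\sigma_0'|.$$

So $X/(a_0h_0)$ is bi-Lipschitz on $G$ with constants $1+O(\epsilon_0)$. By (12), it moves points by $O(\epsilon_0)$. For small $\epsilon_0$, its image therefore covers all but a fraction $\zeta$ of $K$.

**Rates.** We have $x_k\asymp\ell_k\asymp h_{k+1}$ and $y_k^2\le\epsilon_kh_k$. Hence both $x_k$ and $\mathcal F(\theta_k)$ have exponent $-\chi$ per iteration, and the loss rate is $r$.

If $\eta_*>1$ and $\epsilon_0>0$, then every $A$ is invertible and $v_k\ne0$. For each rational tolerance, cover $(1,\infty)$ by countably many open intervals supplied by Lemmas C.1 and C.3. One of them contains $\eta_\infty$. It follows that $k^{-1}\log|v_k|\to\Lambda(\eta_\infty)$ for almost every $\sigma_0\in G$.

Finally, $b_{k+1}=(1-\eta_{k+1})(y_{k+1}-y_k)$, so $\max\{|y_k|,|y_{k+1}|\}$ has the same exponent as $|v_k|$. This proves (6). ∎

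## E STEERING THE CURVATURE

We prove the three parts of Proposition 4.4.

**Part 1.** Let $y_0\to\infty$, and first run BFGS on the smooth piece $\alpha x+y^2/2$. A trial is accepted when

$$(1-c_2)\Gamma/W^2<t<2(1-c_1)\Gamma/W^2.$$

The update is $\eta'=1$, $b'=P/W$ and $h'=h-2bb'+(1+\eta)b'^2$.

Initially $\Gamma/W^2$ decreases to $1/\mu$, so the accepted step $t_0$ is eventually constant. Also $0\ne b_1=O(1/y_0)$ and $h_1\to h_0$. If $t_0\mu=1$, then $y_1=0$ and we stop. Otherwise the second search has $P=O(1)$ and $\Gamma/W^2\to1$. It accepts $t=1$, giving $y_2=-\alpha b_1$, $b_2=O(1/y_0)$ and $h_2\to h_0$.

In both cases $\eta=1$ and $0<\epsilon\to0$. All trial displacements in $x$ are bounded. For $x_0$ beyond a fixed constant, these are therefore steps on $\mathcal F$, and the final phases cover a fixed half-line. ∎

**Part 2.** Start on the positive sheet at $x_0=\alpha h_0/\mu-x_1$, with $x_1>0$ small. The trial $2/\mu$ sends $y_0$ to $-y_0$ and strictly increases the pinball term. By convexity, it and all larger trials fail Armijo.

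The trial $1/\mu$ lands at distance $x_1$ across the kink, with $y_1=0$. It decreases the loss by $\alpha^2h_0/\mu+y_0^2/2-x_1$, whereas $t\Gamma=\alpha^2h_0/\mu+y_0^2$. Since $c_1<1/2$ and the new directional derivative is positive, this trial is accepted.

Let $S=\eta_1-b_1^2/h_1$, so that $1/S=(H_1^{-1})_{22}$. The direct form of the BFGS update gives

$$\frac1S=\frac1\mu-\frac{y_0^2}{\alpha^2h_0+\mu y_0^2}+\frac{y_0^2}{\alpha h_0/\mu+y_0^2}.$$

The right side tends to $1/\mu$ as $y_0\to0$ and to $1$ as $y_0\to\infty$. Choose $y_0$ with $S=\eta_*$. Then $\eta_1>1$, so $b_1\ne0$ by (7).

Take a compact interval $K_0$ inside one open negative cell, with $\Theta_-\sigma<1$ on it. Let $x_1/(\beta h_1)$ range over $2^{-m}K_0$. Since $y_1=0$, the tests (8) differ from the active tests only through $tW^2/P$. Trials $t\ge2^{-m}$ fail Armijo. For the remaining trials the difference is $O(2^{-m})$, while the margins are fixed. For large $m$, the search therefore accepts the active step $t\asymp2^{-m}$.

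Now (7), with $\ell=t\beta h_1$ and $s=-t\beta b_1$, gives

$$\eta_2=S+O(t),\qquad h_2=\ell(1+O(t)),\qquad0<\epsilon_2=O(t).$$

The final phases converge to $TK_0$ as $m\to\infty$. ∎

**Part 3.** Here $a=1/2$, and we identify the sheets. We keep the amplitude small but bounded away from zero infinitely often, and show that this forces $\eta$ upward. By upper semicontinuity, $\Lambda<-\chi/2$ on a compact interval $U\subset(0,2)$ whose interior contains $[1,\eta_*]$.

*Controlling the amplitude.* First hold $\eta\in U$ fixed, and use the linearized rules $v'=Av$ and $h'=qh$. The numbers $y-W/2$ and $y-W/4$ determine $v$. So one of the steps $1/2$ and $1/4$ gives $|y'|\ge c|v|$. Following it by a step $2^{-m}$, with $m$ large and fixed, multiplies $\epsilon$ by at least four. Call these two traces *pumps*.

Let $K\subset J$ be a compact interval whose interior contains the closures of $C_1$, $C_2$ and $C_m$. A *loop* is a finite trace executed with positive margins by a compact subinterval of $\operatorname{int}K$, which it maps onto a neighborhood of $K$. Pumps are loops, because their cells map onto $J$.

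For a typical phase in $K$, we have $\|A_\eta^{(k)}\|^2/\prod_{j<k}q_j\to0$. Also $|I_k|\ge\delta$ infinitely often, for some $\delta>0$. By Lemma A.1, a finite list of traces suffices to map part of any interval of length $\delta$ in $\Omega$ onto $J$. Appending one of them gives a loop that divides $\epsilon$ by more than four for every $v$. Call it a *damper*. By compactness, finitely many dampers serve all $\eta\in U$.

By Proposition 3.2, actual states of small amplitude can execute each of these finitely many loops. A suitable pump at least doubles $\epsilon$, and a suitable damper at least halves it. The phases again cover a neighborhood of $K$ after each loop. Every finite sequence of loops along which $\epsilon$ stays small and $\eta\in U$ is therefore realized by an interval of $x_0$.

*The strategy.* Fix a small $\bar\epsilon$, and start with Part 1. Then take a step $2^j$, whose cell maps onto $J$. One of any two large values of $j$ leaves $y\ne0$. For large $y_0$, this gives $0<\epsilon\le\bar\epsilon^2$ and $|\eta-1|\le\bar\epsilon^2$, with phases covering a neighborhood of $K$.

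From now on, apply a pump if $\epsilon<\bar\epsilon$ and a damper otherwise. While $\eta\in U$, we have $\epsilon=O(\bar\epsilon)$.

*The amplitude never vanishes.* Put $e=\eta-1$. Equation (7) gives

$$e'D^2=e\ell^2+2bs\ell+(h-\ell)s^2.\tag{13}$$

Here $h-\ell\ge h/3$ because $t\le1$, and $b_k^2/h_k=O(e_k^2\epsilon_{k-1})$ by (3). If $e>0$, the right side of (13) is therefore positive definite in $(\ell,s)$, and $e'>0$.

During the initial sequence of pumps, $\sum\epsilon_k\asymp\bar\epsilon$, and hence $e=O(\bar\epsilon)$. Use $2|bs\ell|\le hs^2/6+6b^2\ell^2/h$ and $W^2\ge c|v|^2-Cb^2$ in (13). This gives

$$e_{k+1}-e_k\ge c\,\epsilon_k-O(\bar\epsilon)(\epsilon_k+\epsilon_{k-1}).$$

Summing shows that $e>0$ before the first damper. All later matrices $A$ are then invertible, so $\epsilon>0$. Consequently the strategy keeps returning to $\epsilon\ge\bar\epsilon$.

*The curvature drifts upward.* Define

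$$\Phi=\eta+\frac{Q(y,b)}h,\qquad Q(y,b)=(1-e^2)y^2-2\eta yb-b^2.$$

Put $\omega=2W=2\eta y+b$, so that $s=-q\omega$. Up to errors $O(h\epsilon^2)$, equations (13) and (3) give

$$h(\eta'-\eta)=\omega^2-2b\omega-(1+2e)q\omega^2,$$

$$hQ'/h'=(1-e^2)y^2/q-2\eta y\omega+(1+2e)q\omega^2.$$

Add these, subtract $Q$, and use $\omega^2-2b\omega-2\eta y\omega=-2\eta yb-b^2$. The result is

$$\Phi'-\Phi=\eta(2-\eta)\Big(\frac1q-1\Big)\frac{y^2}h+O(\epsilon^2).$$

The steps come from a finite set, $q\le1/2$, and $(y_k,y_{k+1})$ determines $v_k$. Hence $\Phi_{k+2}-\Phi_k\ge c\,\epsilon_k$.

Since $\Phi=\eta+O(\bar\epsilon)$, the value $\eta$ stays above $1-O(\bar\epsilon)$ and eventually exceeds $\eta_*$ at the end of a loop. At the first such time, $\eta=\eta_*+O(\bar\epsilon)$ and $0<\epsilon=O(\bar\epsilon)$. As $\bar\epsilon$ is arbitrary, $\eta_*$ is reachable.

*Starts near the active line.* If $1<\mu<\eta_*$, begin instead with any interval of the active line and a tiny $y_0>0$. Lemma A.1 and Proposition 3.2 lead to phases covering a neighborhood of $K$, with $\eta$ near $\mu$ and tiny $\epsilon>0$. Now $e>0$ from the outset, and the same strategy applies. ∎

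## F PROOFS OF THE MAIN THEOREMS

For a fixed tolerance, the conditions in the definition of reachability are open in $(y_0,\mu)$. Suppose $\eta_*$ is reachable and $\Lambda(\eta_*)<-\chi/2$. Proposition 4.2 then gives a positive-measure set of $x_0$ for every $y_0$ in an interval. The properties in question are Borel and depend on $w_0$ only through its norm. Fubini's theorem therefore gives positive volume in $\mathbb R^d$.

**Theorem 3.3.** Apply this observation with $\eta_*=1$, using Propositions 4.1 and 4.4(1). For the second assertion, apply Proposition 4.2 on both sheets with $\eta_*=\eta_0=\mu$. ∎

**Theorem 3.4.** It suffices to treat $r<\rho<\sqrt r$. By Proposition 4.1, there is a smallest $\eta_*\in(1,2)$ with

$$\Lambda(\eta_*)=\bar N\log\rho\in(-\chi,-\chi/2).$$

Then $\Lambda<-\chi/2$ on $[1,\eta_*]$, so Proposition 4.4 shows that $\eta_*$ is reachable. The observation above, formula (6), and continuity of $\Lambda$ give the claim, including its persistence in $\mu$.

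For the last assertion, choose $\mu_1>1$ with $\Lambda<-\chi$ on $[1,\mu_1]$. Then $\eta_*>\mu_1$ for every $\rho$, and Proposition 4.4(3) applies in every ball. ∎

**Theorem 3.6.** Apply Appendix D to $\mathcal F^{(i)}$ with $\eta_*=1$, $K=(0,1)$, $\lambda=-3\chi$ and $\gamma=\chi$. We show that every trial point lies where $\mathcal F^{(i)}$ is the strict maximum.

By (9), (11) and (12), each trial of search $k$ satisfies

$$|\theta_i|\ge c\,x_k\Delta(\sigma_k)\ge c'e^{-3\chi k},\qquad|\theta_j|\le C|v_0|e^{-3\chi k}\quad(j\ne i).$$

Every trial has $t\le\max\{1,2\sigma_k\}$, the displacements $\ell_k$ decrease, and the first search direction has active length one in the original units. Hence $|\theta_i|\le1+O(\epsilon_0)\le3/2$ at all trials. For small $|v_0|$ and $j\ne i$, it follows that

$$\mathcal F^{(j)}-\mathcal F^{(i)}\le u_j|\theta_j|-|\theta_i|+\tfrac12\theta_i^2\le u_j|\theta_j|-\tfrac14|\theta_i|<0 .$$

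The runs on $\mathcal G$ and $\mathcal F^{(i)}$ therefore coincide and have loss rate $r_i$. Since $h_k,b_k\to0$ and $\eta_\infty>0$, the limit of $H_k$ has rank $d-1$.

It remains to separate the rates. We show that in (P3), with absolute constants,

$$\log(1/r)\asymp1/\log n.\tag{14}$$

A two-step return with negative step $2^{-m}$ contracts $h$ by a factor between $c2^{-m}$ and $2^{-m}$. It uses $m+1$ trials on the negative sheet, and between $\log_2(n-1)$ and $2\log_2n+4$ on the positive sheet. It therefore suffices to bound the mean of $m$ above and below.

The proof of Lemma A.1 shows that consecutive returns cannot both have $m=0$. So the mean is at least $1/2$.

Each sequence $m_1,\dots,m_k$ corresponds to at most $3^k$ subintervals of $J$, each of length at most $|J|2^{-\sum m_j}$. Thus

$$\int_J2^{\frac12\sum m_j}\le|J|\Big(\frac3{1-2^{-1/2}}\Big)^k\le|J|\,11^k.$$

Markov's inequality and the Borel–Cantelli lemma show that the mean is at most $8$. This proves (14).

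Finally, choose integers $n_1<\dots<n_d$ with each ratio $\log n_{i+1}/\log n_i$ sufficiently large. For any $c_1\le\min_i\bar c_{n_i}$, the values $u_i=n_i/(1-c_1)$ give the required separation. ∎
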